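# The Exact Convergence Domain of the Modified SSOR-Based Alternating Direction Method for Complementarity Problems with $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive definite complementarity problems with a weak nonlinear term, the SSOR-based inexact alternating direction method (SADM) and its modification (MSADM) converge for all penalty parameters and all relaxation parameters $0<\alpha<2$. We study how far this extends to nonsymmetric $H_+$-matrices with componentwise Lipschitz nonlinear terms. For every $\alpha$, we find the largest strict bound on the Jacobi radius that guarantees global convergence of MSADM for all penalty parameters. It equals the Neumaier–Varga bound for linear SSOR when $\alpha\le 9/5$, but is asymptotic to $\sqrt{27(2-\alpha)/8}$ as $\alpha\to2$. In particular, MSADM can fail for positive definite $4\times4$ M-matrices arbitrarily close to the identity. SADM keeps the whole Neumaier–Varga domain if $\alpha\le4/3$ or if the penalty matrix is proportional to the diagonal of the system matrix.

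**AMS subject classifications:** 90C33, 65F10, 65K15

**Key words:** Inexact alternating direction method, nonlinear complementarity problem, symmetric successive overrelaxation, $H_+$-matrix, convergence domain.

## 1. Introduction

Weakly nonlinear complementarity problems (NCPs) appear in the discretisation of obstacle problems and option pricing models. A convection term makes the system matrix nonsymmetric, although upwind differences usually keep it an M-matrix. Accordingly, the theory of modulus-based splitting methods has been developed for $H_+$-matrices — cf. [2, 6, 17].

Inexact alternating direction methods (ADMs) were applied to linear complementarity problems in [15, 16]. He, Zheng and Vong [4] proposed three such methods for weakly NCPs. Two of them, SADM and MSADM, replace the linear solve by one symmetric successive overrelaxation (SSOR) sweep. Suppose that the derivatives of the nonlinear term lie in $[0,d]$ and that $A-dI$ is symmetric positive definite, where $A$ is the system matrix. Then both methods converge for every penalty parameter $\beta>0$ and every relaxation parameter $0<\alpha<2$ [4, Theorems 3.2 and 3.3].

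The proofs use the fact that the sweep adds a symmetric positive semidefinite proximal term. The same fact underlies the analysis of symmetric sweeps in [3, 7], and the tight conditions for indefinite proximal terms in [8] also assume symmetry. We are not aware of a convergence theorem for SADM or MSADM with a nonsymmetric matrix.

For linear systems, the effect of dropping symmetry is known exactly. Alefeld and Varga [1] proved convergence of SSOR for H-matrices, and Neumaier and Varga [9] found the exact domain in terms of the Jacobi radius $\nu<1$. All $0<\alpha<2$ are admissible if $\nu\le1/2$, and otherwise the bound on $\alpha$ is $2/(1+\sqrt{2\nu-1})$. One might expect both ADMs to inherit this domain. Our results are as follows.

- MSADM converges for all $\beta>0$ and all initial points if $\nu<\nu_M(\alpha)$, where $\nu$ and $\nu_M$ are defined in (2.2) and (2.7). This bound cannot be increased for any $\alpha$.
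- The resulting domain agrees with that of Neumaier and Varga for $\alpha\le9/5$ and is strictly smaller for $\alpha\ge27/14$. As $\alpha\to2$, we have $\nu_M(\alpha)\sim\sqrt{27(2-\alpha)/8}$, and matrices of order four attain this constant.
- SADM converges on the whole Neumaier–Varga domain if $\alpha\le4/3$ or if the penalty matrix is proportional to the diagonal of $A$. This domain cannot be enlarged either.

We estimate the whole error history of one row at a time and combine the rows by a standard small-gain argument [12]. The inequalities used for the projection are of Zames–Falb type [14]. Related tools were applied to optimisation methods in [5, 10].

Section 2 describes the methods and the two bounds. Convergence is proved in Section 3, and the examples in Section 4 show that the bounds are sharp. Section 5 lists the cases left open.

## 2. SSOR-Based Inexact ADMs

We look for $u\in\mathbb R^n$ such that

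$$
Au+\phi(u)\ge0,\qquad u\ge0,\qquad u^T\big(Au+\phi(u)\big)=0. \tag{2.1}
$$

Here $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$, and each $\phi_i$ is Lipschitz continuous on $\mathbb R$ with constant $d\ge0$. Monotonicity is not assumed. Write $A=D-L-U$, where $D$ is diagonal with positive diagonal entries and $L$, $U$ are strictly lower and upper triangular. The *Jacobi radius* of the problem is the spectral radius

$$
\nu=\rho\big(D^{-1}(|L|+|U|+dI)\big). \tag{2.2}
$$

For $d=0$, the condition $\nu<1$ says that $A$ is an $H_+$-matrix. For symmetric $A$ with nonpositive off-diagonal entries, it says that $A-dI$ is positive definite, as assumed in [4]. If $\nu<1$, the map $u\mapsto\big(D^{-1}((L+U)u-\phi(u))\big)_+$ is a contraction in a weighted maximum norm, so (2.1) has a unique solution $u^*$.

Let $\Lambda$ be a positive diagonal matrix, $R=\beta\Lambda^2$ the penalty matrix, and $\tilde D=D+R$. The algorithms in [4] use $\Lambda=\mu I$. Both methods have the form

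$$
\begin{aligned}
(\Delta-L)u^{(k+1/2)}&=(\Delta-\tilde D+U)u^{(k)}+\Lambda\lambda^{(k)}+Rw^{(k)}-\phi(u^{(k)}),\\
(\Delta-U)u^{(k+1)}&=(\Delta-\tilde D+L)u^{(k+1/2)}+\Lambda\lambda^{(k)}+Rw^{(k)}-\phi(u^{(k)}),\\
w^{(k+1)}&=\big(u^{(k+1)}-R^{-1}\Lambda\lambda^{(k)}\big)_+,\\
\lambda^{(k+1)}&=\lambda^{(k)}+\beta\Lambda\big(w^{(k+1)}-u^{(k+1)}\big),
\end{aligned} \tag{2.3}
$$

with $\Delta=D/\alpha+R$ for SADM and $\Delta=\tilde D/\alpha$ for MSADM. We say that a method *converges* if, for every initial point, $(u^{(k)},w^{(k)},\lambda^{(k)})$ tends to $(u^*,u^*,\lambda^*)$, where $\Lambda\lambda^*=Au^*+\phi(u^*)$.

For $0<E\le1$ and $0<e<1$, set

$$
\kappa=1-e,\qquad c=\frac{1-E^2}{4},\qquad \gamma=\frac{1+E^2}{2}.
$$

Then $E^2+4c=1$, $E^2+4c^2=\gamma^2$ and $\gamma=1-2c=E^2+2c$. For $0<\sigma\le4$, define

$$
\Psi(E,e,\sigma)=\frac{(c\sigma-eE)^2+E^2(1-eE)\sigma}{\sigma(E^2+c\sigma)}
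=\frac{c^2\sigma^2+E(E-e\gamma)\sigma+e^2E^2}{\sigma(E^2+c\sigma)}. \tag{2.4}
$$

We will need the values

$$
\Psi(E,e,4)=\Big(\gamma-\frac{eE}{2}\Big)^2,\qquad
\Psi\Big(E,e,\frac{eE}{c}\Big)=\frac{E(1-eE)}{E+e}. \tag{2.5}
$$

The second is used only for $E\le1/2$, in which case $eE/c<4$.

Throughout the paper, $\varepsilon=(2-\alpha)/\alpha$. For $0<\alpha\le1$, let $\nu_0(\alpha)=\nu_M(\alpha)=1$. For $1<\alpha<2$, let

$$
\nu_0(\alpha)=\frac{1+\varepsilon^2}{2}, \tag{2.6}
$$

$$
\nu_M(\alpha)=\inf_{0<e<1,\ 0<\sigma\le4}\frac{\sqrt{\Psi(\varepsilon,e,\sigma)}}{1-e}. \tag{2.7}
$$

The inequality $\nu<\nu_0(\alpha)$ describes the Neumaier–Varga domain.

**Lemma 2.1.** *Let $0<\delta\le\kappa\gamma$. Then $\Psi(E,e,\sigma)\ge\delta^2$ for all $\sigma\in(0,4]$ in each of the following cases:*

(a) *$\delta^2\ge c$.*

(b) *$\delta^2<c$ and $\delta^2(e+E)+e\delta^4/c+eE^2\le E$.*

(c) *$e\le E$ or $E\ge1/9$.*

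*Proof.* We have to show that

$$
\Pi(\sigma)=c(c-\delta^2)\sigma^2+E\big(E(1-\delta^2)-e\gamma\big)\sigma+e^2E^2
$$

is nonnegative on $[0,4]$. In case (a), $\Pi$ is concave and $\Pi(0)>0$. Also $\Pi(4)\ge0$ by (2.5), since $\gamma-eE/2\ge\kappa\gamma$.

In case (b), the inequality $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$ gives

$$
c(c-\delta^2)\sigma^2+e^2E^2\ge2eE\sigma\sqrt{c(c-\delta^2)}\ge eE\sigma\big(2c-\delta^2-\delta^4/c\big).
$$

Hence $\Pi(\sigma)\ge E\sigma\big(E-eE^2-\delta^2(e+E)-e\delta^4/c\big)\ge0$.

In case (c), we may assume $\delta^2<c$. By (b), it suffices to prove $\delta^2(2e+E)+eE^2\le E$.

- If $e\le E$, the left-hand side is at most $3cE+E^3\le E$.
- If $1/9\le E\le1/2$, the arithmetic-geometric mean inequality bounds it by $\gamma^2(2+E)^3/27+E^2$. This is a convex function of $E$. It is less than $0.102$ at $E=1/9$ and less than $0.477$ at $E=1/2$, so it does not exceed $E$.
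- If $1/2\le E<e$, then $\gamma^2\le E$ by convexity. Thus $\delta^2(2e+E)\le3e\kappa^2E\le\kappa E$, while $eE^2\le eE$. □

**Proposition 2.1.** *We have $\nu_M(\alpha)\le\nu_0(\alpha)$, with equality for $\alpha\le9/5$. If $27/14\le\alpha<2$, then $\nu_M(\alpha)<1/2<\nu_0(\alpha)$. Moreover,*

$$
\nu_M(\alpha)\sim\sqrt{27\varepsilon/4}\sim\sqrt{27(2-\alpha)/8}\qquad\text{as }\alpha\to2.
$$

*Proof.* Take $\sigma=4$ and let $e\to0$ in (2.7) to obtain $\nu_M\le\nu_0$. If $1<\alpha\le9/5$, then $\varepsilon\ge1/9$ and Lemma 2.1(c) gives equality. For $\varepsilon\le1/2$, the second formula in (2.5) with $e=1/3$ gives $\nu_M^2<27\varepsilon/4$. This is at most $1/4$ when $\alpha\ge27/14$.

Finally, fix $0<r<27/4$ and put $E=\varepsilon$, $\delta^2=\kappa^2r\varepsilon$. Since $e\kappa^2\le4/27$, the left-hand side of the inequality in Lemma 2.1(b) is at most $4r\varepsilon/27+O(\varepsilon^2)$, uniformly in $e$. Therefore $\nu_M^2\ge r\varepsilon$ for small $\varepsilon$. □

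## 3. Convergence

Put $t^{(k)}=-R^{-1}\Lambda\lambda^{(k)}$ and $x^{(k+1)}=u^{(k+1)}+t^{(k)}$. The last two equations of (2.3) become

$$
w^{(k)}=\max(x^{(k)},0),\qquad t^{(k)}=\min(x^{(k)},0),\qquad k\ge1.
$$

We fix a row $i$ and introduce its parameters

$$
e=\frac{R_{ii}}{\tilde D_{ii}},\quad \kappa=1-e,\quad F=\frac{\Delta_{ii}}{\tilde D_{ii}},\quad a=1-F,\quad E=F-a,\quad T=\frac{a^2}{E}.
$$

Thus $F=(1+E)/2$, $a=(1-E)/2$, and

$$
E=\varepsilon\ \text{ for MSADM},\qquad E=\kappa\varepsilon+e\ \text{ for SADM}. \tag{3.1}
$$

For scalar sequences indexed by $\mathbb Z$, let $(Zf)_k=f_{k-1}$ and

$$
s=1-Z,\qquad b=1+\frac aE\,s.
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(\mathbb Z)$. A subscript $j$ means that the sum is restricted to $k\le j$.

Let $u_k,v_k,w_k,t_k$ be the errors in the $i$-th components of $u^{(k)},u^{(k-1/2)},w^{(k)},t^{(k)}$, and let

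$$
p_k=\frac{\big[L(u^{(k-1/2)}-u^*)-\phi(u^{(k-1)})+\phi(u^*)\big]_i}{\tilde D_{ii}},\qquad
q_k=\frac{\big[U(u^{(k)}-u^*)\big]_i}{\tilde D_{ii}}.
$$

Subtracting the fixed point equations from (2.3) gives

$$
\begin{gathered}
u=w+st,\qquad y:=Z(w-t),\\
Fv=-aZu+p+Zq+ey,\qquad Fu=-av+p+q+ey.
\end{gathered} \tag{3.2}
$$

The last two equations are equivalent to

$$
v=bu-\frac{sq}{E},\qquad g:=(1+Ts)u-ey=p+bq. \tag{3.3}
$$

With $\zeta=u-y=t+sw$, we also have $g=(\kappa+Ts)u+e\zeta$.

A *row trajectory* is a collection of real sequences that vanish for $k\le0$, satisfy (3.2) for all $k$, and have

$$
w_k=\max(x_k,0)-\max(x^*,0),\qquad t_k=\min(x_k,0)-\min(x^*,0)
$$

for some real numbers $x_k$ and $x^*$. The errors of (2.3) agree with a row trajectory for $k\ge3$. To see this, keep $w_k,t_k,q_k$ for $k\ge1$, set them to zero for $k\le0$, and define $u,y,v,p$ by (3.2) and (3.3).

**Lemma 3.1.** *Given $x^*$, any $p,q$ vanishing for $k\le0$ determine a unique row trajectory, whose terms up to index $j$ depend only on those of $p,q$. If $p,q\in\ell^2$, then $u,v,w,t\in\ell^2$ and*

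$$
\langle w,t\rangle\ge0,\qquad\langle t,sw\rangle\ge0,\qquad\langle st,w\rangle\ge0. \tag{3.4}
$$

*Proof.* Equation (3.3) determines $u_k$ and $v_k$ from the inputs and earlier terms. Then $x_k=x^*+u_k+t_{k-1}$ determines $w_k$ and $t_k$.

Both $w_k$ and $t_k$ are nondecreasing functions of $x_k$, so $w_kt_k\ge0$ and $(sw)_k(st)_k\ge0$. Also $\langle sf,f\rangle_j\ge0$ for every $f$ vanishing for $k\le0$. It follows that $\langle u,\zeta\rangle_j\ge0$ and $\langle g,u\rangle_j\ge\kappa\|u\|_j^2$. Hence $u\in\ell^2$, and then $\zeta,v\in\ell^2$. Since $u+\zeta=(2-Z)(w+t)$, we obtain $w+t\in\ell^2$. As $w_kt_k\ge0$, both $w$ and $t$ belong to $\ell^2$.

Finally,

$$
\langle t,sw\rangle_j=-\sum_{k\le j}\min(x_k,0)\max(x_{k-1},0)-\min(x^*,0)\,w_j .
$$

The first term is nonnegative and the second tends to zero. The last inequality in (3.4) follows in the same way. □

The next lemma is the main estimate. Its condition involving $\Psi$ is the one required by a row whose constraint is always active. The lemma shows that, for $\delta\le\kappa\gamma$, changes of the active set impose no further restriction.

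**Lemma 3.2.** *Let $0<E\le1$, $0<\delta\le\kappa\gamma$, and $\delta^2\le\Psi(E,e,\sigma)$ for all $\sigma\in(0,4]$. Every row trajectory with $p,q\in\ell^2$ satisfies*

$$
\delta\max\{\|bu\|,\|v\|\}\le\|p\|+\|bq\|.
$$

*Proof.* **Step 1. Identities.** By (3.4), the numbers

$$
m=\|su\|^2,\quad S=\|st\|^2,\quad\tau=\|t\|^2,\quad V=\langle st,w\rangle,\quad W=\|sw\|^2+2\langle t,sw\rangle
$$

are nonnegative. From $s^*s=s+s^*$ and $s^*Z=-s$, we obtain $\langle st,sw\rangle=V+\langle t,sw\rangle$ and

$$
\begin{gathered}
\|u\|^2=\|w\|^2+S+2V,\qquad\|\zeta\|^2=\tau+W,\qquad\|sy\|^2\le S+W,\\
2\langle u,\zeta\rangle\ge\|s(w+t)\|^2=S+W+2V,\\
\langle su,Zt\rangle=-S-V,\qquad\langle su,Zw\rangle=-\tfrac12W-V,\qquad\langle su,y\rangle=S-\tfrac12W.
\end{gathered} \tag{3.5}
$$

The formula for $\langle su,Zt\rangle$ implies $S^2\le m\tau$. We also have $S\le4\tau$ and $m\le4\|u\|^2$.

Note that $c=aF$, $E(1+T)=F^2$ and $T(1+T)=c^2/E^2$. Expanding $g=(\kappa+Ts)u+e\zeta$ and using $\langle su,\zeta\rangle=m/2-S+W/2$ gives

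$$
\|g\|^2\ge\kappa^2\|u\|^2+\frac{c^2}{E^2}m+e(\kappa-2T)S+e^2\tau+e(1+T)W+2\kappa eV. \tag{3.6}
$$

Moreover, $E^2\|bu\|^2=E^2\|u\|^2+cm$.

**Step 2. The estimate of $bu$.** Put $G=1/\delta>1$ and $\mathcal D=E^2(G^2\|g\|^2-\|bu\|^2)$. By assumption, the polynomial

$$
P(\sigma)=\sigma(E^2+c\sigma)\big(G^2\Psi(E,e,\sigma)-1\big)=P_2\sigma^2+P_1\sigma+P_0
$$

is nonnegative on $[0,4]$. Its coefficients are

$$
P_2=c(G^2c-1),\qquad P_1=G^2E(E-e\gamma)-E^2,\qquad P_0=G^2e^2E^2.
$$

Set $B_0=(G^2\kappa^2-1)E^2\ge0$. Since $\gamma=E+2a^2$, inequality (3.6) yields

$$
\mathcal D\ge P_2m+P_1S+P_0\tau+B_0(\|u\|^2-S)+G^2eEF^2W.
$$

Let $\sigma_t=S/\tau\in[0,4]$, with $\sigma_t=0$ if $\tau=0$. If $P_2\ge0$, we use $m\ge\sigma_t^2\tau$. If $P_2<0$, we use $m\le4\|u\|^2$ and $\tau\ge S/4$. In both cases,

$$
\mathcal D\ge\mathcal D_0+B\|w\|^2+G^2eEF^2W,\qquad\mathcal D_0\ge0,\quad B\ge0, \tag{3.7}
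$$

where

$$
\begin{aligned}
&\mathcal D_0=\tau P(\sigma_t),&&B=B_0&&\text{if }P_2\ge0,\\
&\mathcal D_0=SP(4)/4,&&B=B_0+4P_2&&\text{if }P_2<0.
\end{aligned}
$$

In the second case, $B$ is nonnegative because

$$
B_0+4P_2=G^2(\kappa^2E^2+4c^2)-1\ge\frac{4c^2}{\gamma^2}(\kappa^{-2}-1)\ge\frac{8ec^2}{\gamma^2}. \tag{3.8}
$$

Thus $\mathcal D\ge0$, and so $\delta\|bu\|\le\|g\|\le N:=\|p\|+\|bq\|$.

**Step 3. Reduction of the estimate of $v$.** If $q=0$, then $v=bu$ and we are done. Otherwise, set

$$
\theta=\frac{\|bq\|}{N}\in(0,1],\qquad K=\frac{G^2-\theta}{G^2-1},\qquad h=s(E+as)^{-1}.
$$

The operator $1-h=(FZ-a)(F-aZ)^{-1}$ is unitary. Hence $h$ is normal and $h+h^*=h^*h$. Under the Fourier transform, the symbol of $h$ has squared modulus $\sigma/(E^2+c\sigma)$, where $\sigma\in[0,4]$ is the squared modulus of the symbol of $s$.

Let $\eta=bu-g$ and $\Xi=E\eta=c\,su+eEy$. By (3.3), $v=\eta+f$, where $f=p+(1-h)bq$ and $\|f\|\le N$. Therefore

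$$
\|v\|^2\le\|bu\|^2+N^2-\|g\|^2-2\langle\eta,hbq\rangle.
$$

Write $bq=\theta g+r$. Since $r=(1-\theta)bq-\theta p$, we have $\|r\|^2=\theta(1-\theta)(N^2-\|g\|^2)$. Consequently,

$$
2|\langle\eta,hr\rangle|\le(G^2-1)(N^2-\|g\|^2)+\frac{\theta(1-\theta)}{G^2-1}\|h\eta\|^2.
$$

Also $hg=su/E-h\eta$, so that $2\langle\eta,hg\rangle=2\langle\eta,su\rangle/E-\|h\eta\|^2$. Combining these relations with (3.5), we find that $E^2(G^2N^2-\|v\|^2)\ge\theta\mathcal R$, where

$$
\mathcal R=\frac{\mathcal D}{\theta}+2cm+2eES-eEW-K\|h\Xi\|^2.
$$

It remains to prove that $\mathcal R\ge0$.

**Step 4. The case $E\ge1/2$.** Since $K\le1/(1-\kappa^2\gamma^2)$, we have

$$
eK\le1,\qquad 2cK\le\frac1{1+\gamma}\le1-\frac E2.
$$

Hence $(Kc\sigma+E)/2\le E^2+c\sigma$ at $\sigma=0$ and $\sigma=4$, and so on all of $[0,4]$. For the Fourier transforms, the Cauchy–Schwarz inequality gives

$$
|\hat\Xi|^2\le\frac{Kc\sigma+E}{2}\Big(\frac{2c}{K}|\hat u|^2+2e^2E|\hat y|^2\Big).
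$$

Thus $K\|h\Xi\|^2\le2cm+2Ke^2E(S+W)$. By (3.7),

$$
\mathcal R\ge2eE(1-eK)S+eE\Big(\frac{G^2F^2}{\theta}-1-2eK\Big)W.
$$

As $\gamma\le F\le1$, we have $\kappa^{-2}\le G^2F^2\le G^2$. The function $(x-\theta)/(x-1)$ is nonincreasing for $x>1$, so

$$
\frac{G^2F^2}{\theta}-1\ge G^2F^2-\theta\ge K(G^2F^2-1)\ge2eK.
$$

Therefore $\mathcal R\ge0$.

**Step 5. The case $E<1/2$.** Now $c>3/16$, $\gamma<5/8$ and $G^2\kappa^2>64/25$. In particular, $1\le K\le2-\theta\le1/\theta$. By (2.5),

$$
G^2E(1-eE)\ge E+e,\qquad\text{and hence}\qquad(G^2-1)E\ge e. \tag{3.9}
$$

For any decomposition $\Xi=\Xi_1+E\Xi_2$, the Cauchy–Schwarz inequality for the Fourier transforms gives $\|h\Xi\|^2\le\|\Xi_1\|^2/c+\|s\Xi_2\|^2$. We choose

$$
\ell=\max\{0,\ e-2E/K\},\qquad\ell'=e-e^2/2,
$$

$$
\Xi_1=c\,su+EZ(\ell'w-\ell t),\qquad\Xi_2=Z\big(\tfrac12e^2w-(e-\ell)t\big).
$$

Using (3.4) and (3.5), we obtain

$$
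\begin{aligned}
\|h\Xi\|^2\le{}&cm+\big(2E\ell+(e-\ell)^2\big)S+\frac{E^2}{c}\big(\ell^2\tau+\ell'^2\|w\|^2\big)\\
&+\Big(\frac{e^4}{4}-E\ell'\Big)W+\big(Ee^2-(e-\ell)(2E+e^2)\big)V.
\end{aligned}
$$

The coefficient of $V$ is nonpositive, since $e-\ell\ge\min\{e,E\}$. Together with (3.7) and $1\le K\le1/\theta$, this yields

$$
\mathcal R\ge K\Big(G^2eEF^2-\frac{e^2E}{2}-\frac{e^4}{4}\Big)W+K\Big(B-\frac{E^2\ell'^2}{c}\Big)\|w\|^2+\frac{\mathcal D_0}{\theta}+\mathcal N,
$$

where

$$
\mathcal N=(2-K)cm+\big(2eE-2KE\ell-K(e-\ell)^2\big)S-\frac{KE^2\ell^2}{c}\tau.
$$

By (3.9), the bracket multiplying $W$ is at least $e^2(F^2-E/2-e^2/4)=e^2(1+E^2-e^2)/4\ge0$.

Next, $\ell'\le\min\{e,1/2\}$ gives $E^2\ell'^2/c\le\min\{4E^2/3,\ 2e/3\}$. On the other hand, $B\ge39E^2/25$ if $P_2\ge0$, and $B\ge18e/25$ by (3.8) if $P_2<0$. The bracket multiplying $\|w\|^2$ is therefore nonnegative.

It remains to consider $\mathcal D_0/\theta+\mathcal N$. If $\ell=0$, then $Ke\le2E$ and $\mathcal N\ge0$. Suppose that $\ell>0$. Then $K(e-\ell)=2E$ and $e>E$, so

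$$
4\delta^2\le(1-E)^2(1+E^2)^2\le(1-E)(1+E)=4c.
$$

Thus $P_2\ge0$ and $\mathcal D_0=\tau P(\sigma_t)$. Put $Y=c\sigma_t$ and $X=eE-Y$. Since $m\ge\sigma_t^2\tau$,

$$
c\,\mathcal N\ge\tau(Y+E\ell)\big((2-K)Y-KE\ell\big).
$$

By (3.9), $(K-1)e\le(1-\theta)E$, whence

$$
(2-K)Y-KE\ell=2E\big(E-(K-1)e\big)-(2-K)X\ge2\theta E^2-(2-K)X.
$$

If $X\le0$, it follows that $\mathcal N\ge0$. If $X>0$, then (2.4) and (3.9) give $cP(\sigma_t)\ge cG^2X^2+XY$. Therefore

$$
\begin{aligned}
c\Big(\frac{\mathcal D_0}{\theta}+\mathcal N\Big)
&\ge\tau\Big(\frac{cG^2X^2}{\theta}+XY+(Y+E\ell)(2\theta E^2-X)\Big)\\
&\ge\tau\Big(\frac{cG^2}{\theta}X^2-E\ell X+2\theta E^3\ell\Big).
\end{aligned}
$$

The last quadratic has discriminant $E^2\ell(\ell-8cG^2E)$. This is negative, because $8cG^2E>3e/2>\ell$. Hence $\mathcal R\ge0$. □

We now combine the rows.

**Lemma 3.3.** *Let $\nu<\nu_*\le1$. Suppose that there is an operator $b_0=1+\omega s$ with $\omega\ge0$, the same for all rows, such that every row trajectory with $p,q\in\ell^2$ satisfies*

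$$
\kappa\nu_*\max\{\|b_0u\|,\|v\|\}\le\|p\|+\|b_0q\|. \tag{3.10}
$$

*Then the method (2.3) converges.*

*Proof.* The operator $b_0^{-1}$ is a convex combination of the powers $Z^l$, $l\ge0$. In particular, $\|u\|_j\le\|b_0u\|_j$.

Take any row trajectory, and change its inputs by setting $p_k$ and $(b_0q)_k$ to zero for $k>j$. The new inputs lie in $\ell^2$. By Lemma 3.1, the trajectory is unchanged up to index $j$. Hence (3.10) holds with $\|\cdot\|_j$ for every row trajectory.

Apply this to the errors of (2.3), and let $M_i=\max\{\|b_0u\|_j,\|v\|_j\}$ in row $i$. Since $\kappa\tilde D_{ii}=D_{ii}$, the definitions of $p$ and $q$ give

$$
\nu_*D_{ii}M_i\le\sum_{l\ne i}|A_{il}|M_l+dM_i+C.
$$

The constant $C$ accounts for the initial terms and does not depend on $j$. The matrix $\nu_*I-D^{-1}(|L|+|U|+dI)$ has a nonnegative inverse, so the $M_i$ are bounded uniformly in $j$. Thus $p,q\in\ell^2$ in every row. By Lemma 3.1, all errors are square summable and tend to zero. □

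**Theorem 3.1.** *If $0<\alpha<2$ and $\nu<\nu_M(\alpha)$, then MSADM converges for every $\beta>0$ and every positive diagonal matrix $\Lambda$.*

*Proof.* Let $\alpha>1$. By (3.1), $E=\varepsilon$, so $b$ is the same in all rows. By (2.7) and Proposition 2.1, Lemma 3.2 applies with $\delta=\kappa\nu_M(\alpha)$. Lemma 3.3 with $b_0=b$ gives convergence.

Let $\alpha\le1$. Then $E\ge1$ and $2|a|=E-1$. The last two equations in (3.2) can be written as

$$
Ev=(p-av)+Z(q-au)+ey,\qquad Eu=(p-av)+(q-au)+ey.
$$

After division by $E$, these describe a row trajectory with parameters $(1,e/E)$ in place of $(E,e)$. For $p,q\in\ell^2$ and $M=\max\{\|u\|,\|v\|\}$, Lemmas 2.1(c), 3.1 and 3.2 give

$$
(E-e)M\le\|p-av\|+\|q-au\|\le\|p\|+\|q\|+(E-1)M.
$$

This is (3.10) with $b_0=1$ and $\nu_*=1$. □

**Theorem 3.2.** *Let $0<\alpha<2$ and $\nu<\nu_0(\alpha)$. Suppose that $\alpha\le4/3$ or that $\Lambda^2$ is a multiple of $D$. Then SADM converges for every $\beta>0$.*

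*Proof.* If $\alpha\le1$, then $E\ge1$ in every row, and the second part of the preceding proof applies.

Let $\alpha>1$. By (3.1), $\max\{e,\varepsilon\}\le E\le1$. Lemma 2.1(c) shows that Lemma 3.2 applies with $\delta=\kappa\nu_0$. If $\Lambda^2$ is a multiple of $D$, then $b$ is the same in all rows, and Lemma 3.3 completes the proof.

Now let $1<\alpha\le4/3$ and let $\Lambda$ be arbitrary. Then $\varepsilon\ge1/2$. Put

$$
a_0=\frac{1-\varepsilon}{2}\le\frac14,\qquad c_0=\frac{1-\varepsilon^2}{4},\qquad b_0=1+\frac{a_0}{\varepsilon}s.
$$

Since $c/E^2\le c_0/\varepsilon^2$, we have $\|bq\|\le\|b_0q\|$. Thus Lemma 3.2 gives the estimate of $v$ in (3.10), and it suffices to prove $\kappa\nu_0\|b_0u\|\le\|g\|$.

We have $a=\kappa a_0$, so $T\le\kappa/8$. The identity $su=s(w+t)-Zst$ and (3.5) give $m\le4(S+W+2V)$. Hence (3.6) implies

$$
\|g\|^2\ge\kappa^2\|u\|^2+\Big(\frac{c^2}{E^2}+\frac{3\kappa e}{16}\Big)m.
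$$

Furthermore, $c_0/\varepsilon\le3/8$ and

$$
0\le\frac{\kappa c_0}{\varepsilon}-\frac cE=\frac{\kappa ea_0^2}{E\varepsilon}\le\frac{\kappa e}{4}.
$$

It follows that $\kappa^2c_0^2/\varepsilon^2-c^2/E^2\le3\kappa e/16$, and so

$$
\|g\|^2\ge\kappa^2\Big(\|u\|^2+\frac{c_0^2}{\varepsilon^2}m\Big)\ge\kappa^2\nu_0^2\Big(\|u\|^2+\frac{c_0}{\varepsilon^2}m\Big)=\kappa^2\nu_0^2\|b_0u\|^2.
$$

The second inequality is affine in $m$, holds at $m=0$, and is an equality at $m=4\|u\|^2$. □

## 4. Divergence Examples

Cyclic matrices are the classical test cases for SSOR [9, 11]. We use them with all constraints active, so that the multiplier interacts with the sweep.

**Example 4.1.** Let $n\ge2$, and let $C_n$ be the cyclic shift, $(C_nu)_i=u_{i+1}$ with indices modulo $n$. For $0\le\nu<1$, take

$$
A=I-\nu C_n,\qquad\phi\equiv(1,\dots,1)^T,\qquad d=0,\qquad\Lambda=I.
$$

The Jacobi radius is $\nu$. The matrix $A$ is an M-matrix with $\|A-I\|_2=\nu$, so it is positive definite. The solution is $u^*=0$, with $t^*=-(1,\dots,1)^T/\beta$. All rows have $e=\beta/(1+\beta)$.

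For $\nu=1$ and $\phi\equiv-(1,\dots,1)^T$, the components of $Au+\phi$ sum to $-n$, and (2.1) has no solution. Thus the bound $\nu<1$ cannot be increased for $\alpha\le1$.

From now on, $1<\alpha<2$. We say that a method *fails* if there are initial points arbitrarily close to $(u^*,u^*,\lambda^*)$ for which $u^{(k)}$ has no limit. For a complex variable $\xi$, write

$$
s=1-\xi,\qquad b=1+\frac{as}{E},\qquad Q=\kappa+Ts+\frac es.
$$

If $|\xi|\le1$ and $\xi\ne1$, then $s$, $b$ and $Q$ have positive real parts. If moreover $|\xi|=1$ and $\sigma=|s|^2$, then $\operatorname{Re}s=\sigma/2$, and

$$
|Q|^2=\kappa-2eT+T(1+T)\sigma+\frac{e^2}{\sigma},\qquad\Big|\frac Qb\Big|^2=\Psi(E,e,\sigma). \tag{4.1}
$$

**Lemma 4.1.** *Suppose that for $\nu=\bar\nu<1$ the equation*

$$
Q^n=\Big(1-\frac eE\Big)\xi\,(\kappa\nu)^n\,b^{n-2} \tag{4.2}
$$

*has a root with $|\xi|<1$. Then the method fails on Example 4.1 for some $\nu\le\bar\nu$.*

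*Proof.* Multiplication by $s^n$ turns (4.2) into a polynomial equation, for which $\xi=1$ is never a root. For $\nu=0$, it has no root in the closed unit disc. By the argument principle, for some $\nu\in(0,\bar\nu]$ it has a root $\xi\ne1$ on the unit circle. Fix these $\nu$ and $\xi$.

We seek errors proportional to $\xi^{-k}$, with $w=0$ and $t=u/s$. In this proof, subscripts denote rows. The equations (3.3) for the amplitudes are

$$
Qu_i=p_i+bq_i,\qquad v_i=bu_i-sq_i/E.
$$

Here $p_i=0$ and $q_i=\kappa\nu u_{i+1}$ for $i<n$, while $p_n=\kappa\nu v_1$ and $q_n=0$. The first $n-1$ rows are satisfied by $u_i=(\kappa\nu b/Q)^{n-i}$. The identity

$$
b^2-\frac{sQ}{E}=\Big(1-\frac eE\Big)\xi
$$

gives $v_1=(1-e/E)\xi\kappa\nu u_2/Q$. The last row is then exactly (4.2).

Take the real part of this solution, multiply it by a sufficiently small $\eta>0$, and add the fixed point. All vectors $x^{(k)}=t^{(k)}$ are negative, so we obtain an orbit of (2.3). Its component $u_n^{(k)}=\eta\operatorname{Re}\xi^{-k}$ has no limit. □

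The last step, scaling a bounded orbit so that it stays in one affine branch, is also used for three-block ADMM in [13].

**Theorem 4.1.** *Let $1<\alpha<2$. If $\nu_M(\alpha)<\bar\nu<1$, then MSADM fails on Example 4.1 for some $n$, $\beta>0$ and $\nu\le\bar\nu$. The same holds for SADM if $\nu_0(\alpha)<\bar\nu<1$.*

*Proof.* We can choose $e\ne E$ and $\sigma\in(0,4]$ such that $\Psi(E,e,\sigma)<\kappa^2\bar\nu^2$. For MSADM, this follows from (2.7) and continuity in $e$. For SADM, take $\sigma=4$ and a small $e$, and use (2.5) and (3.1). Put $\beta=e/\kappa$.

Consider the rational function $\Phi=\kappa\bar\nu b/Q$. By (4.1), $|\Phi|>1$ somewhere in the open unit disc, while $\Phi\to0$ as $\xi\to1$. The disc remains connected after finitely many points are removed. It therefore contains a point $\xi_0\ne0$ with $|\Phi(\xi_0)|=1$ and $\Phi'(\xi_0)\ne0$.

In the disc, equation (4.2) with $\nu=\bar\nu$ reads

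$$
\Big(1-\frac eE\Big)\frac{\xi}{b^2}\,\Phi^n=1.
$$

Substitute $\xi=\xi_0+z/n$, and let $n\to\infty$ along a sequence for which $\Phi(\xi_0)^n$ converges. The left-hand side tends locally uniformly to $c_1\exp(c_2z)$ with $c_1c_2\ne0$. This function takes the value $1$. By Hurwitz's theorem, (4.2) has a root in the open disc for some $n$, and Lemma 4.1 applies. □

Large matrices are not needed when $\alpha$ is close to $2$.

**Theorem 4.2.** *Let $r>1$, $n=4$ and $\beta=1/2$. For every $\alpha<2$ sufficiently close to $2$, MSADM fails on Example 4.1 for some $\nu\le r\sqrt{27\varepsilon/4}$.*

*Proof.* Here $e=1/3$, $E=\varepsilon\to0$ and $T\to\infty$. For $\bar\nu=r\sqrt{27\varepsilon/4}$, we have $(\kappa\bar\nu)^2=r^2E/e$. Substitute

$$
s=\mathrm i\sqrt{e/T}+z/T.
$$

Then $\xi\to1$, $Q\to\kappa+2z$ and $Eb^2\to-e$, locally uniformly in $z$. Equation (4.2) with $\nu=\bar\nu$ tends to $(\kappa+2z)^4=r^4$. By Hurwitz's theorem, it has a root with $z\to(r-\kappa)/2$. For this root,

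$$
T(1-|\xi|^2)=2\operatorname{Re}z-T|s|^2\to r-\kappa-e=r-1>0.
$$

Thus $|\xi|<1$ for small $\varepsilon$, and Lemma 4.1 applies. □

**Remark 4.1.** If $D$ and $\Lambda$ are multiples of the identity, (3.1) shows that SADM and MSADM are two parametrisations of one family of iterations. This is consistent with their equal iteration counts in [4, Tables 2–4]. However, as $\alpha$ runs through $(0,2)$, SADM covers only $E>e$, whereas MSADM covers all $E>0$. The failures in Theorem 4.2 lie in this additional range.

## 5. Conclusions

The convergence of MSADM for all $0<\alpha<2$ and $\beta>0$ depends on exact symmetry. It is lost for nonsymmetric matrices of order four arbitrarily close to the identity. For $H_+$-matrices, the condition that guarantees convergence for all penalty parameters is $\nu<\nu_M(\alpha)$, and this bound is the best possible. In particular, both MSADM and SADM converge whenever $\nu<1$ and $\alpha\le1$.

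Two cases remain open. For $\alpha>1$, we have not decided convergence on the boundary curves themselves. For SADM with $\alpha>4/3$, we proved convergence on the Neumaier–Varga domain only when $\Lambda^2$ is proportional to $D$. This can always be arranged by taking $\Lambda=D^{1/2}$, but we do not know whether it is needed.
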